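# Information Loss in Data Monotonization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning with monotonicity constraints often begins by relabeling as few training objects as possible to make the data monotone. We ask how much information this step destroys. For $m\ge3$ independent continuous attributes and $n\ge(C\sqrt m)^m$ objects, we show that the minimax regret of learning from monotonized data is of order $\sqrt m\,n^{-1/m}$, even when the Bayes classifier is known to be one of two given classifiers. The same order is attainable without such knowledge, whereas the original labels would give $n^{-1/2}$. For growing $m$, we determine the limiting regret up to constant factors at all sample sizes. It vanishes for small and for large samples but not in between, so additional data can harm every learner.

## 1. Introduction

Labels that should increase with the attribute values are usually observed with noise, and a training set then contains inconsistent pairs. A common remedy is *monotonization*: one changes the smallest number of labels that removes all inconsistencies and gives the result to a learning algorithm.

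The LPRules algorithm of Kotłowski and Słowiński (2009) is built on this idea. Its authors note that monotonization alone may converge slowly, especially with many attributes. They address this by compressing the monotonized data into a rule ensemble, and they bound the regret in terms of the margin of that ensemble. Such a design presumes that a simple target can still be recognized after relabeling. We ask whether this is true: how well can *any* algorithm learn from monotonized data?

Earlier work concerns the computation of the relabeling (Dykstra et al., 1999; Feelders et al., 2006; Stout, 2021) and the accuracy of classifiers that reproduce it. These classifiers are consistent under mild conditions (Devroye et al., 1996; Kotłowski & Słowiński, 2013). For fixed $m\ge3$, their regret is $O(n^{-1/m})$, with an unspecified dependence on $m$. This follows from Han (2021), who sharpened bounds of Dudley (1982); see also Han et al. (2019). The corresponding lower bounds rely on the richness of the class of all monotone functions, so they say nothing about simple targets. Cano et al. (2020) warn informally that relabeling may distort the information in the data, but we know of no result that quantifies the loss.

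We show that, for large samples, choosing between two known classifiers from monotonized data is as hard in the worst case as learning an arbitrary monotone classifier (Theorem 2). No second stage can therefore improve on the rate of LPRules. With many attributes, we identify the exact asymptotic region in which a change of the label distribution is invisible (Theorem 3). We deduce that the minimax regret has a peak of constant height when $n^{1/m}$ is of order $\sqrt m$ (Theorem 4). With i.i.d. data, an increasing learning curve can be repaired by modifying the learner (Bousquet et al., 2022). Here it cannot.

## 2. Problem Statement

Let $D=\{(x_1,y_1),\dots,(x_n,y_n)\}$ be an i.i.d. sample with $x_i\in\mathbb R^m$ and $y_i\in\{-1,1\}$. We write $x\preceq z$ for coordinatewise dominance, ${\downarrow}z=\{x:x\preceq z\}$ and $\mathbf 1=(1,\dots,1)$. The distribution is *monotonically constrained* if $\eta(x)=P(y=1\mid x)$ is a monotone function.

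We assume that the attributes are independent and continuous. Increasing transformations of the attributes preserve dominance, so we may take the law $\mu$ of $x$ to be standard Gaussian. The standard normal distribution function is denoted by $\Phi$.

A classifier is identified with the set $U$ on which it predicts $1$. Monotone classifiers are then the *upper sets*, those for which $x\in U$ and $x\preceq z$ imply $z\in U$. The risk is $L(U)=P(y=1)-\mathbb E\,y\mathbb 1[x\in U]$, and the *regret* is the excess of $L(U)$ over the Bayes risk. Define the *gain*
$$G(U)=\sum_{i=1}^n y_i\mathbb 1[x_i\in U].$$
An upper set is *optimal* if it maximizes $G$ among upper sets. The labels assigned by optimal sets are exactly the monotone relabelings with the fewest changes.

The *monotonized data* $M(D)$ consist of $x_1,\dots,x_n$ and the list of all optimal relabelings. A *learner* is any map, possibly randomized, from $M(D)$ to a classifier, which need not be monotone. This covers every way of breaking ties that does not consult the original labels again.

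For a family $\mathcal H$ of upper sets, let $R(\mathcal H)$ be the minimax expected regret of such learners. The maximum is over monotonically constrained distributions with marginal $\mu$ that have a Bayes classifier in $\mathcal H$. Put
$$R_2=\sup_{|\mathcal H|=2}R(\mathcal H),\qquad R_{\rm all}=R(\{\text{all upper sets}\}).$$
Clearly $R_2\le R_{\rm all}$. With the original labels, empirical risk minimization over two classifiers has expected regret at most $2/\sqrt n$.

The results are expressed through
$$w=\sqrt{2\pi m/e}\;n^{-1/m},\qquad s(x)=\frac{1}{\sqrt m}\langle x,\mathbf 1\rangle .$$
For $\rho\le1/2$, let $P_\rho$ be the distribution with $\eta\equiv\rho$. For an upper set $A$, let $P_{\rho,A}$ have $\eta=1-\rho$ on $A$ and $\eta=\rho$ elsewhere. Both are monotonically constrained, with Bayes classifiers $\emptyset$ and $A$ respectively. The letters $c$ and $C$, with or without numerical subscripts, denote positive universal constants.

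## 3. Hidden Regions

The mechanism is easiest to see with dependent attributes. Put half of the probability uniformly on the segment from $(0,1)$ to $(1,0)$, with $\eta=2/5$. Put the other half on the point $(1,1)$, with $\eta$ equal to either $2/5$ or $3/5$. Labeling this point negative forces all labels to be negative and gives gain $0$. Labeling it positive lets the segment keep its labels and gives gain about $0.1n$ or $0.3n$. Both distributions thus produce the same monotonized data with high probability, although their Bayes classifiers differ on half of the population.

For independent attributes, the difficulty is that even a few exceptional objects could reveal the distribution. We need a large region in which *every* object is labeled positive. The first two lemmas use the identity
$$G(U\cup V)+G(U\cap V)=G(U)+G(V),\tag{1}$$
in the manner of Topkis (1978). By (1), unions and intersections of optimal sets are optimal. Let $F(D)$ be the largest optimal set, and let
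$$\Delta_z(D)=\max_U G(U)-\max_{U\not\ni z}G(U),$$
where both maxima are over upper sets. We call $z$ *forced* if $\Delta_z>0$, that is, if every optimal set contains $z$.

**Lemma 1.** *Raising the labels of forced objects does not change $M(D)$.*

*Proof.* Raising $k$ labels adds at most $2k$ to every gain, and it adds exactly $2k$ to the gain of every optimal set. □

**Lemma 2.** *Adding a positive example increases $\Delta_z$ by $0$ or $1$. Adding a negative example decreases it by $0$ or $1$.*

*Proof.* Let $U$ attain the first maximum in the definition of $\Delta_z$, and let $V$ attain the second. Then $G(U\cup V)\le G(U)$ and $G(U\cap V)\le G(V)$. By (1), both are equalities.

Gains are integers. Hence adding $(x,1)$ raises either maximum by $1$ if one of its maximizers contains $x$, and otherwise leaves it unchanged. If $V$ contains $x$, so does $U\cup V$, which proves the first claim. Adding $(x,-1)$ leaves either maximum unchanged if one of its maximizers misses $x$, and otherwise lowers it by $1$. If $U$ misses $x$, so does $U\cap V$. □

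The bounded differences inequality would allow $\Delta_z$ to fluctuate by $\sqrt n$, which is too much for our purpose. However, Lemma 2 also gives the signs of the differences. A small change of $\rho$, known in percolation theory as sprinkling, then yields a bound free of $n$.

**Lemma 3.** *For $0<t<\rho\le1/2$, we have $\mathbb E_\rho e^{-t\Delta_z}\le\exp(-t\,\mathbb E_{\rho-t}\Delta_z)$.*

*Proof.* Let $g(x,1)\in[0,1]$ and $g(x,-1)\in[-1,0]$ have $\mu$-means $p$ and $-p'$. Using convexity, and then $1-e^{-t}\ge t-t^2$ and $e^t-1\le t+t^2$, we get
$$
\begin{aligned}
\mathbb E_\rho e^{-tg}&\le1-\rho p(1-e^{-t})+(1-\rho)p'(e^t-1)\\
&\le1-t\big[(\rho-t)p-(1-\rho+t)p'\big]\le\exp(-t\,\mathbb E_{\rho-t}g).
\end{aligned}
$$
Let $f_k$ be $\Delta_z$ averaged over examples $k+1,\dots,n$ drawn from $P_{\rho-t}$. Fix the first $k-1$ examples, and subtract from $f_k$ the same average with the $k$-th example omitted. By Lemma 2, the difference is a function $g$ of the $k$-th example of the above kind. So the conditional $P_\rho$-expectation of $e^{-tf_k}$ is at most $e^{-tf_{k-1}}$. Apply this for $k=n,\dots,1$. □

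We can now pass from points that are labeled positive with constant probability to a region that is hidden entirely.

**Theorem 1.** *Let $0<2t<\rho\le1/2$ and $2e^{-n/8}\le\beta\le1$. Define the upper sets*
$$B=\{x:P_{\rho-2t}(x\in F(D))\ge\beta\},\qquad A=\Big\{z:n\,\mu(B\cap{\downarrow}z)\ge\frac{32\ln n}{\beta t^2}\Big\}.$$
*For every upper set $A'\subseteq A$, the laws of $M(D)$ under $P_\rho$ and $P_{\rho,A'}$ are within total variation distance $2n^{-3}$. Consequently,*
$$R(\{\emptyset,A'\})\ge(\tfrac12-\rho)\,\mu(A')\,(1-2n^{-3}).\tag{2}$$

*Proof.* Fix $z\in A$ and draw a sample $D_0$ from $P_{\rho-2t}$. Mark each negative example independently with probability $t/(1-\rho+2t)\ge t$. Replace each marked example by a positive one with a fresh object drawn from $\mu$. The result is a sample from $P_{\rho-t}$.

Let $Z$ be the number of fresh objects in $F(D_0)\cap{\downarrow}z$. Adding these to $D_0$ increases the gain of $F(D_0)$ by $Z$ and does not affect upper sets that miss $z$. Thus $\Delta_z\ge Z$. By Lemma 2, the remaining additions and deletions cannot decrease $\Delta_z$. By Hoeffding's inequality, $D_0$ has at least $n/4$ negative examples, except with probability $e^{-n/8}\le\beta/2$. Integrating over $B\cap{\downarrow}z$ gives
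$$\mathbb E_{\rho-t}\Delta_z\ge\mathbb EZ\ge t\cdot\frac n4\cdot\frac\beta2\,\mu(B\cap{\downarrow}z)\ge\frac{4\ln n}{t}.$$
Lemma 3 and Markov's inequality now give $P_\rho(\Delta_z\le2)\le e^{2t}n^{-4}\le2n^{-4}$.

Draw $D$ from $P_\rho$. Resampling its $i$-th example produces a sample independent of $x_i$, and changes every $\Delta_z$ by at most $2$. Hence the probability that $x_i$ lies in $A$ and is not forced is at most $2n^{-4}$. With probability at least $1-2n^{-3}$, all objects in $A$ are therefore forced. A sample from $P_{\rho,A'}$ can be obtained from $D$ by raising some labels in $A'$, so Lemma 1 proves the first claim.

A classifier $U$ has regret at least $(1-2\rho)\mu(A'\cap U)$ under $P_\rho$, and at least $(1-2\rho)\mu(A'\setminus U)$ under $P_{\rho,A'}$. Under the above coupling, a learner returns the same $U$ in both cases with probability at least $1-2n^{-3}$. Averaging the two regrets, as in Le Cam's two-point method, gives (2). □

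## 4. Minimax Regret

To apply Theorem 1, we must show that $F(D)$ is often large. We first show that small upper sets cannot gain much from noise. The proof is chaining with brackets, as in Han (2021), in coordinates that control the dependence on $m$. Write $\nu(S)=G(S)/n-\mathbb E\,y\mathbb 1[x\in S]$.

**Lemma 4.** *Let $m\ge3$ and $w\le v\le1$. For every $\eta$, the supremum over upper sets satisfies*
$$\mathbb E\sup_{\mu(U)\le v}|\nu(U)|\le C_1v^{1/6}w .$$

*Proof.* In this proof only, transform each attribute to have density $2\sin^2(\pi u)$ on $(0,1)$, and identify upper sets with their upper closures in $\mathbb R^m$. Let $\psi$ be the square root of the joint density, extended by zero. It is Lipschitz, and its partial derivatives are orthogonal in $L^2$, each with norm $\pi$. Hence $\|\psi(\cdot+\tau\mathbf 1)-\psi\|_2\le\pi\sqrt m|\tau|$, and for every measurable $S$,
$$\big|\sqrt{\mu(S+\tau\mathbf 1)}-\sqrt{\mu(S)}\big|\le\pi\sqrt m\,|\tau|.$$

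Partition the cube into cells of side $2^{-j}$, and put $\delta_j=\pi\sqrt m\,2^{-j}$. Let $U_j^-$ be the union of the cells contained in $U$, and $U_j^+$ the union of those meeting $U$. Within the cube, $U+2^{-j}\mathbf 1\subseteq U_j^-$ and $U_j^+\subseteq U-2^{-j}\mathbf 1$. If $\mu(U)\le v$, it follows that
$$\mu(U_j^+\setminus U_j^-)\le\min\{1,\;4\delta_j\sqrt v+\delta_j^2\}\le5\delta_j.\tag{3}$$
Both $U_j^-$ and $U_j^+$ are upper sets of the grid. An $N\times N$ grid has at most $4^N$ upper sets. Slicing into planes shows that an $m$-dimensional grid of side $N$ has at most $4^{N^{m-1}}$.

For at most $e^h$ sets, $h\ge1$, each of measure at most $p$, Bernstein's inequality gives
$$\mathbb E\max|\nu|\le C\big(\sqrt{ph/n}+h/n\big)$$
(Boucheron et al., 2013, Chapter 2). The same bound holds for $\mu_n-\mu$, where $\mu_n$ is the empirical measure.

Since $v^{1/3}n^{1/m}\ge v^{1/3}/w\ge1$, we can choose $N=2^J$, $J\ge0$, with $N\le v^{1/3}n^{1/m}<2N$. Split $U$ into $U_0^-$, the layers $U_j^-\setminus U_{j-1}^-$ for $1\le j\le J$, and the remainder $U\setminus U_J^-$. The $j$-th layer is determined by $U_j^-$ and has measure at most $10\delta_j$. With $S=U_J^+\setminus U_J^-$, the remainder contributes at most $|\mu_n(S)-\mu(S)|+2\mu(S)$. By (3), the expected supremum is at most
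$$C\sum_{j=0}^J\Big(\frac{m^{1/4}2^{j(m-2)/2}}{\sqrt n}+\frac{2^{j(m-1)}}n\Big)+8\delta_J\sqrt v+2\delta_J^2 .$$
As $m\ge3$, both geometric series have ratio at least $\sqrt2$, and $N^m/n\le v$. The total is therefore at most $C\delta_J\sqrt v+2\delta_J^2$. Finally, use $\delta_J\le2\pi wv^{-1/3}$ and $w\le v$. □

Large upper sets can gain more, because objects in a thin slab are mostly incomparable. This is a standard source of antichains in random orders (cf. Brightwell, 1992). The simplex $\{z\succeq x:s(z)\le s(x)+u\}$ has volume $(u\sqrt m)^m/m!\le(eu/\sqrt m)^m$. Since $n=(2\pi m/e)^{m/2}w^{-m}$, we obtain, for every $\sigma\ge0$,
$$n\,\mu\{z\succeq x:\ s(z)\le s(x)+u,\ \|z\|^2\ge\sigma\}\le(u/w)^m e^{(m-\sigma)/2}.\tag{4}$$

**Theorem 2.** *If $m\ge3$ and $w\le c$, then*
$$c\,w\le R_2\le R_{\rm all}\le C\,w .$$
*The upper bound holds whenever $w\le1$, and it is attained by every monotone classifier that reproduces an optimal relabeling.*

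LPRules returns such a classifier. It is thus minimax optimal, up to a universal constant, among learners that use monotonized data. The same is true of the method that stores the relabeled sample without any compression.

*Proof.* The Bayes classifier $\{\eta>1/2\}$ is an upper set, so every optimal set has regret at most $2\sup_U|\nu(U)|$. Lemma 4 with $v=1$ gives the upper bound.

For the lower bound, let $w\le1$, $t=w/300$ and $\rho=1/2-t$, and draw $D$ from $P_{\rho-2t}$. The slab $S=\{0\le s\le w/3\}$ has measure at least $w/8$. By (4) with $\sigma=0$, a given object in $S$ is dominated by another object in $S$ with probability at most $(\sqrt e/3)^m\le1/5$.

Consider the union of $\{s>w/3\}$ with the upper orthants of the positive objects in $S$ that are not so dominated. Its expected gain is at least
$$-3tn+0.49\cdot\frac w8\cdot\frac45\,n\ge\frac{nw}{30}.$$
Replacing one example changes the maximal gain $G(F(D))$ by at most $2$, so its variance is at most $2n$ by the Efron–Stein inequality. Since $n\ge w^{-3}$, Chebyshev's inequality shows that $G(F(D))\ge nw/60$ with probability at least $3/4$ when $w$ is small.

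Fix a universal $v\in(0,1]$ with $60C_1v^{1/6}\le1/4$, and assume $w\le v$. Every fixed set has nonpositive expected gain. By Lemma 4 and Markov's inequality, the probability that some upper set of measure at most $v$ gains $nw/60$ or more is at most $1/4$. Hence $\mu(F(D))>v$ with probability at least $1/2$, and $\mathbb E\mu(F(D))\ge v/2$. Taking $\beta=v/4$ in Theorem 1, which is allowed for small $w$, we get $\mu(B)\ge v/4$.

Let $B'=B\cap\{\|x\|^2\le16m/v\}$ and $\tau=v/(16\sqrt m)$. Then $\mu(B')\ge3v/16$. A shift by $\tau\mathbf 1$ changes Gaussian probabilities by at most $\tau\sqrt m$, so $\mu(B'+\tau\mathbf 1)\ge v/8$.

Let $z=x+\tau\mathbf 1$ with $x\in B'$. The cube with corners $x$ and $z$ lies in $B\cap{\downarrow}z$, and its points have norm at most $(4v^{-1/2}+1)\sqrt m$. Bounding the density on this cube from below gives, for $w\le c_2/2$,
$$n\,\mu(B\cap{\downarrow}z)\ge(c_2/w)^m\ge2^{m-3}(c_2/w)^3 .$$
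On the other hand, $\ln n\le m^2\ln(2/w)$, so
$$\frac{32\ln n}{\beta t^2}\le C_2\,m^2w^{-2}\ln(2/w).$$
For $w$ below a universal constant, the first bound exceeds the second for every $m\ge3$. Thus $B'+\tau\mathbf 1\subseteq A$ and $\mu(A)\ge v/8$. Now (2) gives $R_2\ge cw$. □

The loss occurs even when the only question is whether to use one given rule.

**Corollary 1.** *For every $m\ge3$, there is a rule $Q=\{x:x\succeq q\mathbf 1\}$, independent of $n$, such that $R(\{\emptyset,Q\})=\Theta(n^{-1/m})$ as $n\to\infty$.*

*Proof.* Choose $q$ with $m(1-\Phi(q))<v/8$. The set $A$ in the last proof meets ${\downarrow}(q\mathbf 1)$, because the complement of that orthant has measure below $v/8$. Hence $Q\subseteq A$, and (2) applies. The upper bound is Theorem 2. □

## 5. Monotonization of Noise

The distributions used above have noise rates close to $1/2$. With many attributes, any fixed noise rate causes a loss, and the hidden region can be located. Throughout this section, $m\to\infty$ and $w\to\omega\in(0,\infty)$, so that $\ln n=O(m\ln m)$. We fix $\rho\in(0,1/2)$ and put
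$$b=\frac\omega2+\frac1\omega\ln\frac{1-\rho}{\rho}.$$

**Lemma 5.** *In any fixed slab $\{a\le s\le a+u\}$ with $u\le\omega$, one can delete $o(n)$ objects in expectation so that the rest form an antichain. For finite $u$, this also holds when $\omega=\infty$.*

*Proof.* Suppose $u<\omega$. Delete the objects with $\|x\|^2<m-m^{2/3}$, whose expected number is $o(n)$. By (4), a remaining object is dominated by another with probability at most $(u/w)^me^{m^{2/3}/2}\to0$. Delete these too. The case $u=\omega$ follows by letting $u$ increase to $\omega$. □

Just beyond distance $\omega$, comparable pairs become abundant. We express this through a coupling with a truncated likelihood ratio, a device from the soft covering arguments of information theory (Han & Verdú, 1993).

**Lemma 6.** *There are functions $r=r_m\ge0$ on $\mathbb R^m\times\mathbb R^m$ such that:*

*(a) $r(x,z)>0$ implies $x\preceq z$ and $s(z)-s(x)=\omega+o(1)$, uniformly;*

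*(b) $r\le n\exp(-m^{2/3})$;*

*(c) $\int r(x,z)\,d\mu(z)-1$ and $\int r(x,z)\,d\mu(x)-e^{\omega s(z)-\omega^2/2}$ tend to zero in $L^1(\mu)$.*

*Proof.* Put $\tau=wm^{-1/2}\exp(3m^{-1/3})$. Let $\xi\sim\mu$ and $\zeta=\xi+\tau\varepsilon$, where $\varepsilon$ is an independent vector of i.i.d. standard exponential variables. On $\{x\preceq z\}$, the density of $(\xi,\zeta)$ with respect to $\mu\otimes\mu$ is
$$\tau^{-m}(2\pi)^{m/2}\exp\big(\|z\|^2/2-\langle z-x,\mathbf 1\rangle/\tau\big).$$
Let $r$ be its restriction to the set where
$$|\langle z-x,\mathbf 1\rangle/\tau-m|\le m^{2/3}\quad\text{and}\quad\|z\|^2\le m+m^{2/3}.$$
This gives (a). It also gives (b), since $r\le\tau^{-m}(2\pi/e)^{m/2}e^{1.5m^{2/3}}=ne^{-1.5m^{2/3}}$.

Both $\langle\varepsilon,\mathbf 1\rangle$ and $\|\zeta\|^2$ equal $m+O_P(\sqrt m)$, so the restriction removes probability $o(1)$. This proves the first part of (c). For the second part, it suffices to show that the law of $\zeta$ approaches $N(\tau\mathbf 1,I)$ in total variation. Indeed, the latter law has $\mu$-density $\exp(\tau\sqrt m\,s-m\tau^2/2)$, and $\tau\sqrt m\to\omega$.

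Let $V_j=\min(\varepsilon_j,m^{1/4})-1$. Then $\zeta-\tau\mathbf 1=\xi+\tau V$ with probability tending to one. Moreover, $|\mathbb EV_j|=e^{-m^{1/4}}$ and $\mathbb EV_j^2\le1$. With $V'$ an independent copy of $V$, the $\mu$-density of $\xi+\tau V$ has second moment
$$\mathbb E e^{\tau^2\langle V,V'\rangle}\le\big(1+\tau^2e^{-2m^{1/4}}+\tau^4\big)^m\to1,$$
where we used $e^u\le1+u+u^2$ for $|u|\le1$. Hence this density tends to $1$ in $L^2(\mu)$. □

Together, these lemmas determine almost all of the relabeling.

**Lemma 7.** *Let $\rho_m\to\rho$ and draw $D$ from $P_{\rho_m}$. Put*
$$y_i^\circ=\begin{cases}-1,&s(x_i)<b-\omega,\\ y_i,&b-\omega\le s(x_i)\le b,\\ 1,&s(x_i)>b.\end{cases}$$
*The largest Hamming distance between $y^\circ$ and an optimal relabeling has expectation $o(n)$.*

*Proof.* Below, $o(n)$ denotes random terms whose expected absolute value is $o(n)$, with bounds independent of the choice of relabeling. Write $s_i=s(x_i)$. Let $T$ be the set of indices changed by $y^\circ$, and $I$ the set changed by an optimal relabeling.

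Take the antichain given by Lemma 5 in $\{b-\omega\le s\le b\}$. The upper orthants of its positive objects, together with $\{s>b\}$, define a monotone relabeling that differs from $y^\circ$ in $o(n)$ places. Therefore
$$|I|\le|T|+o(n).\tag{5}$$

For the opposite direction, we construct an approximate fractional matching of inconsistent pairs. Put
$$W_{ij}=\mathbb 1[y_i=1,\ y_j=-1]\,\frac{r(x_i,x_j)}{n(1-\rho)}\,\min\{1,e^{-\omega(s_j-b)}\},$$
and let $\Lambda_i=\sum_j(W_{ij}+W_{ji})$. By Lemma 6(a,c) and the definition of $b$, the conditional mean of $\Lambda_i$ given $(x_i,y_i)$ differs by $o(1)$ in $L^1$ from
$$\ell_i=\begin{cases}\min\{1,e^{-\omega(s_i+\omega-b)}\},&y_i=1,\\ \min\{1,e^{\omega(s_i-b)}\},&y_i=-1.\end{cases}$$
Conditionally, $\Lambda_i$ is a sum of independent nonnegative terms, each at most $2e^{-m^{2/3}}$ by Lemma 6(b). Its variance is thus at most $2e^{-m^{2/3}}$ times its mean. It follows that $\sum_i|\Lambda_i-\ell_i|=o(n)$.

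Every pair with $W_{ij}>0$ is inconsistent, so it has an endpoint in $I$. By Lemma 6(a), it has both endpoints in $T$ only if $s_i=b-\omega+o(1)$, and such pairs have total weight $o(n)$. Hence
$$\sum_{i\in I}\Lambda_i\ge\sum_{i,j}W_{ij}\ge\sum_{i\in T}\Lambda_i-o(n).$$
Since $\ell_i=1$ on $T$, we obtain
$$|I|\ge\sum_{i\in I}\ell_i\ge|T|-o(n).\tag{6}$$
By (5) and (6), $\sum_{i\in I}(1-\ell_i)=o(n)$. For every $\delta>0$,
$$|I\setminus T|\le\delta^{-1}\sum_{i\in I}(1-\ell_i)+\#\{i\notin T:\ell_i>1-\delta\}.$$
The last term counts only objects whose $s_i$ lies within $O(\delta/\omega)$ of $b$ or $b-\omega$. Letting $\delta\to0$ gives $|I\setminus T|=o(n)$. Then (6) gives $|T\setminus I|=o(n)$. □

Lemma 7 alone does not imply a loss of information, because it leaves $o(n)$ exceptional objects. Theorem 1 removes them.

**Theorem 3.** *Let $H=\{s>b\}$. For upper sets $A_m$, let $d_m$ be the total variation distance between the laws of $M(D)$ under $P_\rho$ and $P_{\rho,A_m}$.*

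*(i) There are upper sets $A_m\subseteq H$ with $\mu(H\setminus A_m)\to0$ and $d_m\le2n^{-3}$ for all large $m$.*

*(ii) If $\liminf\mu(A_m\setminus H)>0$, then $d_m\to1$.*

Thus the largest measure that can be hidden is asymptotically $1-\Phi(b)$. For $\rho=0.4$ and $\omega=0.9$, this is about $18\%$ of the population. A bounded number of original examples distinguishes the two distributions with any fixed confidence, while about $(1.7\sqrt m)^m$ monotonized examples do not.

*Proof.* (i) Apply Theorem 1 with $t=1/m$ and $\beta=1/2$. Draw $D$ and one further example $(x,y)$ from $P_{\rho-2t}$. If $y=1$ and $x\notin F(D)$, then $F(D)$ remains optimal for the enlarged sample. The least optimal relabeling of that sample therefore gives $x$ the label $-1$. By Lemma 7 for $n+1$ examples and by symmetry,
$$P\big(s(x)\ge b-\omega,\ x\notin F(D)\big)\to0 .$$
Hence $\mu(\{s\ge b-\omega\}\setminus B)\to0$, and Lemma 6(a,c) gives
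$$\int_{z\in H}\int_{x\notin B}r(x,z)\,d\mu(x)\,d\mu(z)\to0 .$$
For $z\notin A$, Lemma 6(a,b) and the definition of $A$ give
$$\int_Br(x,z)\,d\mu(x)\le e^{-m^{2/3}}n\,\mu(B\cap{\downarrow}z)\le64m^2e^{-m^{2/3}}\ln n\to0 .$$
Adding these estimates and using Lemma 6(c), we get $\int_{H\setminus A}e^{\omega s-\omega^2/2}d\mu\to0$. The integrand exceeds $1$ on $H$, so $A_m=A\cap H$ has the required properties.

(ii) Let $S=\{b-\omega\le s\le b\}$. The component of $x$ orthogonal to $\mathbf 1$ is independent of $s(x)$. Hence the conditional probability of an upper set given $s$ is nondecreasing in $s$, and $\liminf\mu(A_m\cap S)>0$.

Consider the fraction of the objects in $A_m\cap S$ that are forced, which is a function of $M(D)$. Under $P_\rho$, it tends to $\rho$ in probability by Lemma 7. Passing to $P_{\rho,A_m}$ only raises labels. By Lemma 2, this cannot reduce the conditional probability that a given positive example is forced. The expected number of positive, unforced objects in $A_m\cap S$ therefore grows by a factor of at most $(1-\rho)/\rho$, and remains $o(n)$. The fraction is then at least $1-\rho-o_P(1)$. Comparing it with $1/2$ distinguishes the two laws. □

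## 6. Regret Peak

We can now describe the limiting regret at all sample sizes. Let
$$\Psi(\omega)=\min\{\omega,1/\omega\}\,e^{-\omega^2/8},\qquad\Psi(0)=\Psi(\infty)=0 .$$

**Theorem 4.** *If $m,n\to\infty$ and $w\to\omega\in[0,\infty]$, then*
$$c\,\Psi(\omega)\le\liminf R_2\le\limsup R_2\le C\,\Psi(\omega).$$

For example, $R_2$ tends to zero when $n=2^m$ and when $n=m^m$, but it stays bounded away from zero when $n=\lceil m^{m/2}\rceil$. Small samples are safe because few labels change. Large samples are safe because the relabeling itself is nearly Bayes optimal.

*Proof.* For $\omega<1$, the upper bound follows from Theorem 2. Let $\omega\ge1$. Any labels on an antichain extend to a monotone relabeling of the whole sample. Apply Lemma 5 to the slab $\{|s|\le\omega/2\}$, or to arbitrarily wide slabs if $\omega=\infty$. It shows that the expected fraction of relabeled objects is at most $2(1-\Phi(\omega/2))+o(1)$, uniformly in $\eta$.

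Let the learner choose the member of $\mathcal H$ with fewer errors on the least optimal relabeling. Relabeling changes each empirical risk by at most the fraction of relabeled objects. Hence
$$R_2\le4\big(1-\Phi(\omega/2)\big)+2/\sqrt n+o(1).$$
The upper bound follows because $1-\Phi(u)$ is of order $u^{-1}e^{-u^2/2}$ for $u\ge1/2$.

For $0<\omega<\infty$, inequality (2) applied to the sets of Theorem 3(i) gives
$$\liminf R_2\ge(\tfrac12-\rho)\big(1-\Phi(b)\big).$$
Choose $\rho$ so that $\ln\frac{1-\rho}\rho=\min\{\omega,1\}$. Then $\frac12-\rho\ge c\min\{\omega,1\}$. If $\omega\le1$, we have $b\le3/2$. If $\omega\ge1$, we have $b=\omega/2+1/\omega$, so $b\le3\omega/2$ and $b^2/2\le\omega^2/8+1$. In both cases the bound is at least $c\,\Psi(\omega)$. □

## 7. Summary

We measured the information lost when a learner receives monotonized labels in place of the original ones. With at least three independent attributes and a large sample, the minimax regret is of order $\sqrt m\,n^{-1/m}$, whether the target is one of two known classifiers or an arbitrary monotone classifier. LPRules attains this rate, and a faster worst-case rate requires access to more than the monotonized data. With many attributes, monotonization can conceal a change in the label distribution on almost all of a halfspace, and the minimax regret is not monotone in the sample size. The position of that halfspace is asymptotically exact, while the regret is determined only up to universal constant factors.
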